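# On Uniqueness of Separation Criteria for Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Several criteria are in use for reading independencies from a chain graph (CG). This paper determines all possible ones. A criterion is only required to ignore the names of nodes, to be monotone under deletion of edges, to separate exactly the nonadjacent pairs, to treat isolated nodes as independent, and to be complete with respect to regular Gaussian distributions. On every set of at least four nodes there are exactly 28 such criteria, and eight up to symmetry. Each of them turns out to test sections of routes, as c-separation does. Four of them extend d-separation, and only c-separation and the Andersson–Madigan–Perlman criterion also extend separation in undirected graphs. Finally, c-separation is the only extension of d-separation for which every equivalence class has a largest CG. For this last result the Gaussian assumption can be replaced by the graphoid properties and weak transitivity.

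## 1 INTRODUCTION

Chain graphs (CGs) include both undirected graphs (UGs) and directed acyclic graphs (DAGs). Their classic interpretation is due to Lauritzen and Wermuth (1989) and Frydenberg (1990). In (Studený 1996) it is described by *c-separation*, a criterion which tests the sections of a trail, and an algorithm is given for recovering a graph from its dependency model. The algorithm rests on two facts. The edges are exactly the pairs which no set separates, and every class of equivalent CGs has a *largest CG*. Both are derived from the criterion. Here we ask the converse question: do such facts determine the criterion?

Other criteria do exist. Cox and Wermuth (1993) introduced the multivariate regression interpretation, and Andersson, Madigan and Perlman (2001) the AMP interpretation. Combining two readings of a missing line with two readings of a missing arrow gives four types of models (Wermuth Cox 2004), (Drton 2009). Lauritzen and Sadeghi (2018) obtained three of them from one criterion for graphs with four kinds of edges. Gaussian completeness was proved for the AMP criterion in (Levitz et al. 2001) and for c-separation in (Peña 2011). For a fixed criterion, Sadeghi (2017) studied which dependency models come from a graph, and Meek and Sadeghi (2026) characterized the graphs in which every nonadjacent pair can be separated. All these works begin with given criteria. We know of no result saying that a list of criteria for CGs is exhaustive.

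In the first part of the paper a criterion is an arbitrary map from CGs to dependency models. It is not assumed to involve trails or a recursive factorization, or to agree with anything known on UGs and DAGs. Under four simple conditions we show that it is determined by its values on graphs with two edges. These values amount to six bits, and exactly 28 of the 64 combinations occur. Up to symmetry one obtains the four recursive types, separation in the underlying graph, and three criteria which we have not found in the literature.

In the second part the existence of largest CGs is added as a requirement. Among the extensions of d-separation, only c-separation meets it.

Section 2 fixes the terminology. Section 3 states the classification, and Section 4 describes the criteria graphically. Section 5 deals with the largest CG. The assumptions are discussed in Conclusions, and the proofs are in the Appendix.

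## 2 BASIC CONCEPTS

### 2.1 GRAPHS

All graphs are over a fixed finite set $N$ of at least four nodes. Two nodes are joined by at most one edge, a *line* $u - v$ or an *arrow* $u \to v$. The *mark* of an edge at its node $w$ is $\ell$ for a line, $h$ (head) for an arrow into $w$, and $t$ (tail) for an arrow out of $w$. We write $H \subseteq G$ if $H$ is obtained from $G$ by deleting edges.

A *chain* for $G$ is an ordered partition of $N$ into *blocks* such that edges inside a block are lines and the other edges are arrows into the later block. A *CG* is a graph which has a chain. Its *components* are the connected components of the graph formed by its lines. They can be ordered into a chain.

A *route* is a sequence of nodes in which consecutive nodes are adjacent. Nodes and edges may repeat. A *path* is a route without repeated nodes. The *sections* of a route are its maximal undirected subroutes.

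A section $x_1, \ldots, x_r$ has two *ends*, carried by the positions $1$ and $r$ (one position carries both if $r=1$). The other positions are *inner*. An end is a *head end* if the adjoining edge of the route is an arrow into the section. Otherwise, including the case where the route stops there, it is a *tail end*. A section with two head ends is *head-to-head*.

### 2.2 DEPENDENCY MODELS

We identify a *dependency model* with its set of independencies $\langle X, Y | Z\rangle$ and denote unions by juxtaposition. For semigraphoids and graphoids see (Pearl 1988). A semigraphoid is determined by its *elementary* triplets $\langle u, v | Z\rangle$ (Matúš 1992). A model is *weakly transitive* if, for single nodes $u,v,k$,

$$\langle u, v | Z\rangle \ \text{and}\ \langle u, v | Zk\rangle \quad \text{imply} \quad \langle u, k | Z\rangle \ \text{or}\ \langle k, v | Z\rangle .$$

A *Gaussian* model is the set of all conditional independencies of a regular Gaussian distribution with one real variable for each node. It is a weakly transitive graphoid, and it contains $\langle X,Y|Z\rangle$ iff it contains $\langle u,v|Z\rangle$ for all $u \in X$, $v\in Y$. The *dual* of a model is obtained by replacing each $\langle X,Y|Z\rangle$ by $\langle X,Y|N\setminus XYZ\rangle$. The dual of a Gaussian model is the Gaussian model of the inverse covariance matrix (Lněnička Matúš 2007).

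We use c-separation in its route form (Studený 1998), see also (Lauritzen Sadeghi 2018, Section 3). The set $Z$ c-separates $X$ and $Y$ unless there is a route between them whose head-to-head sections meet $Z$ and whose other sections avoid $Z$. For DAGs this is d-separation.

Consider a class of CGs with a common underlying graph. A member is *largest* if each of its arrows occurs, with the same orientation, in every member. There is at most one such member. Two known results will be needed, from (Frydenberg 1990) and (Studený Bouckaert 1998) respectively.

**THEOREM 2.1** *Every class of CGs with the same c-separation model has a largest member.*

**THEOREM 2.2** *Fix a chain for a CG $G$. Let $bd(u)$ be the set of nodes $w$ with $w \to u$ or $w-u$, and let $N_u$ be the union of the blocks up to and including that of $u$. The c-separation model of $G$ is the graphoid closure of the triplets $\langle u, N_u \setminus (bd(u)\cup\{u\}) \,|\, bd(u)\rangle$, $u\in N$.*

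## 3 ADMISSIBLE CRITERIA

DEFINITION 3.1 A *criterion* assigns a dependency model $\mathcal I(G)$ to every CG $G$ over $N$. It is *admissible* if the following conditions hold.

- **(C1)** $\mathcal I$ commutes with permutations of $N$.
- **(C2)** If $H \subseteq G$, then $\mathcal I(G) \subseteq \mathcal I(H)$.
- **(C3)** Nodes $u,v$ are adjacent in $G$ iff no triplet $\langle u,v|Z\rangle$ belongs to $\mathcal I(G)$. If $u$ is isolated in $G$, then $\langle u, N\setminus u|\emptyset\rangle \in \mathcal I(G)$.
- **(C4)** Every $\mathcal I(G)$ is a Gaussian model.

It is *weakly admissible* if it satisfies (C1)–(C3) and every $\mathcal I(G)$ is a weakly transitive graphoid.

The first half of (C3) says that the opening step of Studený's recovery algorithm, based on the predicate $\langle u,v|-\rangle$, is correct. Condition (C4) is Gaussian completeness.

Let $\mathcal I$ be weakly admissible. By (C3) and the semigraphoid properties, isolated nodes can be freely added to or removed from conditioning sets. Consider a graph whose only edges are $\{u,w\}$ and $\{v,w\}$, with marks $\mu$ and $\nu$ at $w$. By (C3) its model contains $\langle u,v|w\rangle$ or $\langle u,v|\emptyset\rangle$. It does not contain both, since weak transitivity would then separate an edge.

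DEFINITION 3.2 Put $\tau(\mu,\nu)=0$ in the first case and $\tau(\mu,\nu)=1$ in the second. By (C1) this defines a symmetric function $\tau:\{t,\ell,h\}^2\to\{0,1\}$, called the *table* of $\mathcal I$.

EXAMPLE 3.1 The table of c-separation has $\tau(h,h)=1$ and zeros elsewhere. The AMP criterion has in addition $\tau(h,\ell)=\tau(\ell,h)=1$.

**THEOREM 3.1** *An admissible criterion is determined by its table. A symmetric function $\tau$ is the table of an admissible criterion iff at least one of the rows $\tau(t,\cdot)$ and $\tau(h,\cdot)$ is constant. Hence there are exactly $16+16-4=28$ admissible criteria.*

Two operations preserve admissibility. *Duality* replaces every $\mathcal I(G)$ by its dual, and changes $\tau$ to $1-\tau$. *Reversal* applies $\mathcal I$ after turning all arrows round, and exchanges $t$ and $h$ in the table. They bring each of the 28 tables to a *normal* one, meaning that $\tau(t,\cdot)=0$.

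## 4 THE EIGHT NORMAL CRITERIA

A normal table is given by three bits

$$\lambda=\tau(\ell,\ell),\qquad \varphi=\tau(h,\ell),\qquad \gamma=\tau(h,h).$$

Given $Z\subseteq N$, the *status* of a node is $1$ if it lies in $Z$ and $0$ otherwise.

DEFINITION 4.1 The *prescribed status* of a position in a section is

- $0$ if it carries a tail end,
- $\varphi$ if it carries a head end and no tail end,
- $\lambda$ if it is inner.

A section *conforms* if the node at each position has the prescribed status. It is *exceptional* if $\gamma\neq\varphi$, it is head-to-head, and all its prescribed statuses equal $\varphi$. The last condition means that $\lambda=\varphi$ or the section has at most two positions.

A nonexceptional section is *open* if it conforms. An exceptional section is *open* if it does not conform. A route is *active* w.r.t. $Z$ if all its sections are open.

**THEOREM 4.1** *Let $\mathcal I$ be the admissible criterion with the normal table $(\lambda,\varphi,\gamma)$. Then $\langle X,Y|Z\rangle\in\mathcal I(G)$ iff no route in $G$ from $X$ to $Y$ is active w.r.t. $Z$.*

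EXAMPLE 4.1 Two graphs suffice to tell the eight criteria apart. The last two columns show which sets $Z$ of inner nodes make $u$ and $v$ dependent.

| $(\lambda,\varphi,\gamma)$ | criterion | $u\to a-b\leftarrow v$ | $u\to a-b-c\leftarrow v$ |
|---|---|---|---|
| $(0,0,1)$ | c-separation (type I) | $Z\ne\emptyset$ | $Z\neq\emptyset$ |
| $(0,1,1)$ | AMP (type II) | $Z=ab$ | $Z=ac$ |
| $(1,0,1)$ | type III | $Z\ne\emptyset$ | $Z=b$ |
| $(1,1,1)$ | multivariate regression (type IV) | $Z=ab$ | $Z=abc$ |
| $(0,0,0)$ | separation in the underlying graph | $Z=\emptyset$ | $Z=\emptyset$ |
| $(1,0,0)$ | new | $Z=\emptyset$ | $Z=b$ |
| $(0,1,0)$ | new | $Z\ne ab$ | $Z=ac$ |
| $(1,1,0)$ | new | $Z\ne ab$ | $Z\neq abc$ |

The types are numbered as in (Drton 2009). For types I, II and IV, Definition 4.1 reduces to the route criteria of (Lauritzen Sadeghi 2018). Type III is meant in the version where the statement for a missing arrow is conditioned on the rest of the block, rather than on neighbours only.

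**CONSEQUENCE 4.1** *Exactly four admissible criteria agree with d-separation on DAGs, namely types I–IV. Only c-separation and the AMP criterion also agree with ordinary separation on UGs.*

Indeed, d-separation gives $\tau(t,h)=0$ and $\tau(h,h)=1$. The row $\tau(h,\cdot)$ is then not constant, so the table is normal with $\gamma=1$. Separation in UGs gives $\lambda=0$. The converses follow from Theorem 4.1.

## 5 THE LARGEST CG

DEFINITION 5.1 A criterion $\mathcal I$ satisfying (C3) *has largest CGs* if every class $\{H : \mathcal I(H)=\mathcal I(G)\}$ has a largest member.

The final output of Studený's recovery algorithm is such a largest member. This property turns out to characterize c-separation.

**THEOREM 5.1**

*(i) Exactly six admissible criteria have largest CGs. Four are obtained from c-separation by duality and reversal. The other two are separation in the underlying graph and its dual.*

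*(ii) The only weakly admissible criterion which agrees with d-separation on DAGs and has largest CGs is c-separation.*

Part (ii) makes no reference to probability distributions.

## 6 CONCLUSIONS

We close with three remarks on the assumptions.

First, monotonicity cannot be omitted. Otherwise one could use c-separation for graphs with an even number of edges and the AMP criterion for the others.

Second, (C4) cannot be replaced by completeness with respect to strictly positive discrete distributions. Let $\mathcal I_c$ be c-separation. Put $\mathcal I(G)=\bigcap_e \mathcal I_c(G-e)$, over the edges $e$ of $G$, if the edges of $G$ form a path $a\to b-c-d$. Put $\mathcal I(G)=\mathcal I_c(G)$ otherwise. This criterion satisfies (C1)–(C3) and is the usual one on DAGs and UGs. Each model of $\mathcal I_c$ is induced by a strictly positive discrete distribution (Studený Bouckaert 1998). So is an intersection of such models, by taking independent products. But $\mathcal I$ contains the additional triplet $\langle a,d|\emptyset\rangle$ for the path. Weak transitivity excludes such modifications.

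Third, it is natural to ask whether (C4) can be relaxed to weakly transitive compositional graphoids throughout Theorem 3.1. The proof that no further criteria exist needs Gaussian distributions only to pass from the pairwise statements of Lemma 7.1 to the global ones. For c-separation, Theorem 2.2 makes this step axiomatically. We have not done so for all 28 criteria.

## 7 APPENDIX

### 7.1 TABLES

Let $\pi$ be a chain. Put $m(w,u)=t$, $\ell$ or $h$ according as the block of $w$ precedes, equals or follows the block of $u$. Define

$$Z_\pi(u,v)=\{w\in N\setminus uv:\ \tau(m(w,u),m(w,v))=0\}.$$

The *pairwise statements* of $G$ and $\pi$ are the triplets $\langle u,v|Z_\pi(u,v)\rangle$ with $u,v$ nonadjacent in $G$.

**LEMMA 7.1** *If $\mathcal I$ is weakly admissible with table $\tau$, then $\mathcal I(G)$ contains the pairwise statements for every chain $\pi$ for $G$.*

**Proof:** Let $u,v$ be nonadjacent. Let $G'\supseteq G$ be the CG with chain $\pi$ in which all pairs except $\{u,v\}$ are adjacent. By (C3), some $\langle u,v|Z\rangle$ belongs to $\mathcal I(G')$. For each further node $w$, apply (C2) to the subgraph of $G'$ with the edges $\{u,w\}$ and $\{v,w\}$. It shows that $w\in Z$ iff $\tau(m(w,u),m(w,v))=0$. So $Z=Z_\pi(u,v)$, and (C2) gives the claim. □

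**LEMMA 7.2** *In the table of a weakly admissible criterion, $\tau(t,\cdot)$ or $\tau(h,\cdot)$ is constant.*

**Proof:** Suppose $\tau(h,\cdot)$ is not constant, and let $\mu$ be any mark. Let $G$ have the arrows $u\to x$, $w\to x$, $w\to v$ and an edge $\{u,w\}$ with mark $\mu$ at $w$. The other nodes are isolated and can be ignored. Consider chains in which $x$ and $v$ both follow $u$ and $w$. In them $m(x,v)$ can take any of its three values.

Put $S=\{w\}$ if $\tau(\mu,t)=0$ and $S=\emptyset$ otherwise. As $\tau(h,\cdot)$ takes both values, Lemma 7.1 gives $\langle u,v|S\rangle$ and $\langle u,v|Sx\rangle$. Since $u,x$ are adjacent, weak transitivity yields $\langle x,v|S\rangle$. Contraction and weak union then yield $\langle x,v|Su\rangle$.

Lemma 7.1 also gives $\langle x,v|uw\rangle$ if $\tau(t,t)=0$, and $\langle x,v|\emptyset\rangle$ if $\tau(t,t)=1$. So if $\tau(\mu,t)\ne\tau(t,t)$, then $x,v$ are separated by two sets differing only in $w$. This contradicts weak transitivity, because $w$ is adjacent to both. □

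### 7.2 GAUSSIAN MODELS

In Sections 7.2 and 7.3 a normal table $(\lambda,\varphi,\gamma)$ is fixed. For $N\times N$ matrices $W$ and $A$, with $W$ positive definite, define

$$D=\begin{cases}W&\lambda=0\\ W^{-1}&\lambda=1\end{cases}\qquad Q=\begin{cases}\mathrm{Id}&\varphi=0\\ D&\varphi=1\end{cases}\qquad B=QA,$$

$$K=D-B-B^\top+\gamma\,B^\top D^{-1}B. \tag{1}$$

Let $\Theta(G)$ be the set of pairs $(W,A)$ such that $W$ and $K$ are positive definite, $W_{xy}=0$ unless $x=y$ or $x-y$ in $G$, and $A_{xy}=0$ unless $x\leftarrow y$ in $G$. Each pair defines a Gaussian distribution with concentration matrix $K$.

**LEMMA 7.3** *Let $\pi$ be a chain for $G$. A regular Gaussian distribution satisfies the pairwise statements of $G$ and $\pi$ iff its concentration matrix comes from $\Theta(G)$.*

**Proof:** Every positive definite $K$ has a unique expression (1) with $D$ positive definite and block diagonal, and $B$ strictly block lower triangular, w.r.t. $\pi$. For $\gamma=0$ this is obvious. For $\gamma=1$ it is the block Cholesky decomposition $K=(D-B)^\top D^{-1}(D-B)$. This determines $W$ and $A$. The matrices $D,B$ of any pair in $\Theta(G)$ have this block form.

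For a block $C$, let $C^*$ be the union of all other blocks if $\gamma=0$, and of the earlier blocks if $\gamma=1$. In both cases $D_{CC}$ is the concentration matrix of $C$ given $C^*$. For $v\in C$ and $u$ in an earlier block, $-B_{vu}$ is the $(v,u)$ entry of the concentration matrix of the marginal on $CC^*$. Moreover, $(D^{-1}B)_{vu}$ is the coefficient of $u$ in the regression of $v$ on $C^*$.

If $u,v\in C$, then $Z_\pi(u,v)$ is $CC^*\setminus uv$ for $\lambda=0$ and $C^*$ for $\lambda=1$. So the pairwise statement means $W_{uv}=0$. If $v\in C$ and $u$ is earlier, then $Z_\pi(u,v)$ is $CC^*\setminus uv$ for $\varphi=0$ and $C^*\setminus u$ for $\varphi=1$. So the statement means $A_{vu}=0$. □

**LEMMA 7.4** *If no route in $G$ from $u$ to $v$ is active w.r.t. $Z\subseteq N\setminus uv$, then $\langle u,v|Z\rangle$ holds for every pair in $\Theta(G)$.*

**Proof:** Put $M=N\setminus Z$, and let $R$ be $(D_{MM})^{-1}$ extended by zeros. For small $A$, the conditional covariance of $u,v$ given $Z$ is the $(u,v)$ entry of

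$$\sum_{j\ge0}R(SR)^j,\qquad S=QA+A^\top Q-\gamma A^\top QD^{-1}QA .$$

Collect the terms with the same sequence of factors $A$ and $A^\top$. An entry of $A^\top$ traverses an arrow forwards, and an entry of $A$ traverses one backwards. Before, between and after these factors stands one matrix for each section. It is $R$ for two tail ends, $RQ$ for a tail end followed by a head end, its transpose in the opposite order, and $QRQ-\gamma QD^{-1}Q$ for two head ends.

Let $Y$ be the set of nodes of status $\lambda$, and let $U$ be $(W_{YY})^{-1}$ extended by zeros. Then $R=U$ for $\lambda=0$. For $\lambda=1$ the Schur complement formula gives $R=W-WUW$. So the matrices are as follows.

| $(\lambda,\varphi)$ | tail, tail | tail, head | head, head |
|---|---|---|---|
| $(0,0)$ | $U$ | $U$ | $U-\gamma W^{-1}$ |
| $(0,1)$ | $U$ | $UW$ | $WUW-\gamma W$ |
| $(1,0)$ | $W-WUW$ | $W-WUW$ | $(1-\gamma)W-WUW$ |
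| $(1,1)$ | $W-WUW$ | $\mathrm{Id}-WU$ | $(1-\gamma)W^{-1}-U$ |

The inverse of a block diagonal matrix is block diagonal, and $UW$ agrees with $\mathrm{Id}$ on the columns in $Y$. In particular, $WUW$ agrees with $W$ on the rows and columns in $Y$. Hence a nonzero $(x,y)$ entry implies that $G$ has an undirected route $x=x_1,\ldots,x_r=y$ of the following kind.

- For $U$: all positions are in $Y$.
- For $W^{-1}-U$: some position is outside $Y$.
- For $UW$: either $r=1$ and $x\in Y$, or $r\ge2$ and exactly the last position is outside $Y$.
- For $\mathrm{Id}-WU$: exactly the first position is outside $Y$.
- For $W-WUW$: the end positions are outside $Y$ and the inner ones are in $Y$.
- For $WUW$: either $r\le2$ and some position is in $Y$, or $r\geq3$ and the previous condition holds.

In each cell of the table, and for both values of $\gamma$, such a route is an open section with the given ends. A nonzero term would therefore give an active route from $u$ to $v$. So the conditional covariance vanishes for small $A$. Being rational in $A$, it vanishes on all of $\Theta(G)$. □

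**LEMMA 7.5** *There is an admissible criterion with the table $(\lambda,\varphi,\gamma)$.*

**Proof:** The set $\Theta(G)$ is a nonempty open subset of a vector space, and conditional covariances are rational functions on it. Choose a point where only those vanish which vanish identically, and let $\mathcal I(G)$ be its model. Then (C1) and (C4) hold. Condition (C2) follows from $\Theta(H)\subseteq\Theta(G)$ for $H\subseteq G$.

Lemma 7.3 separates all nonadjacent pairs. An isolated node has no nonzero off-diagonal entry in $K$. For an edge $\{u,v\}$, perturb $(\mathrm{Id},0)$ in the parameter of this edge only. Then $K_{uv}=K_{vu}$ are the only nonzero off-diagonal entries of $K$, so $u,v$ are dependent given every set. This proves (C3). Lemma 7.3, applied to graphs with two edges, identifies the table. □

### 7.3 ACTIVE ROUTES FORCE DEPENDENCE

It remains to exclude additional independencies. Restricting to a connecting subgraph and propagating dependence by weak transitivity are ideas from completeness proofs for DAGs (Geiger Pearl 1990), (Meek 1995). Here we cannot choose the distribution, and minimal connecting subgraphs need not be trees, as Example 3.1 of (Studený 1996) shows.

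A *tip* is an undirected path $x_1,\ldots,x_j$ in which the last node, and no other, has status $\gamma$. We also require $j=1$ if $\gamma=\varphi$, and $j\le2$ if $\gamma=\lambda$. By $Z\triangle k$ we denote $Z$ with the status of $k$ changed.

**LEMMA 7.6**

*(a) A conforming section still conforms after the part between two occurrences of a node is cut out.*

*(b) Let a route from $u$ to $v$ be active w.r.t. $Z$ but not w.r.t. $Z\triangle k$, where $k\neq u,v$. Then it has an initial part ending at $k$ and a final part starting at $k$ which are both active w.r.t. $Z\setminus k$.*

*(c) The nodes and lines of an open head-to-head section contain a tip starting at its first node.*

*(d) If two tips, possibly equal, share a node, then their union contains an open head-to-head section between their first nodes.*

**Proof:** (a) The merged position has the prescribed status of one of the two original positions.

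(b) Let $\sigma$ be the first section which is not open w.r.t. $Z\triangle k$. Earlier sections are open w.r.t. both sets, hence w.r.t. $Z\setminus k$. Being exceptional does not depend on $Z$, so $\sigma$ conforms w.r.t. exactly one of the two sets. Thus it contains $k$, and all positions before the first occurrence of $k$ have their prescribed status. Stop the route at this occurrence. The new last section has a tail end and conforms w.r.t. $Z\setminus k$. The final part is obtained symmetrically.

(c), (d) There are three cases.

If $\gamma=\varphi$, an open head-to-head section begins with a node of status $\gamma$. Such a node alone is both a tip and an open head-to-head section.

If $\gamma\ne\varphi=\lambda$, a head-to-head section is open iff it contains a node of status $\gamma$. Both claims follow.

If $\gamma=\lambda\neq\varphi$, the first or second node of an open head-to-head section has status $\gamma$, which gives (c). For tips with the same first node, take $x_1$ or $x_1,x_2,x_1$ from one of them. Otherwise the common node has status $\gamma$ and is last in both tips. Joining them there gives the statuses $\varphi\gamma$, $\gamma\varphi$ or $\varphi\gamma\varphi$, and each of these sections is open. □

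Call a CG $H$ *critical* for $\langle u,v|Z\rangle$ if it has a route from $u$ to $v$ active w.r.t. $Z$, and every such route uses all edges of $H$. A node $k\ne u,v$ is a *pivot* if no route in $H$ from $u$ to $v$ is active w.r.t. $Z\triangle k$.

**LEMMA 7.7** *In a critical graph, every node $k\neq u,v$ with exactly one edge is a pivot.*

**Proof:** We claim that for one of the two statuses of $k$, every active route from $u$ to $v$ can be turned into one avoiding $k$.

If the edge is an arrow, each visit to $k$ is a one-node section, which is not open for one of the statuses. If the edge is a line, each visit has the form $y-k-y$. Unless $\gamma\ne\varphi=\lambda$, such a section is nonexceptional, and the status $1-\lambda$ forbids the visit. If $\gamma\neq\varphi=\lambda$, give $k$ the status $\lambda$ and replace $y-k-y$ by $y$. A head-to-head section keeps its nodes of status $\gamma$, and other sections stay open by Lemma 7.6(a). This proves the claim.

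The activity of a route avoiding $k$ does not depend on the status of $k$, so by criticality no such route is active. Hence there is no active route for the status in the claim, and this must be the changed status. □

**LEMMA 7.8** *Let $H$ be critical for $\langle u,v|Z\rangle$, with $u,v$ nonadjacent. Then either $H$ has a pivot, or its edges form a path $u\to x_1-\cdots-x_r\leftarrow v$ whose middle section is exceptional and has at least two nodes of status $\gamma$.*

**Proof:** Let $E$ be the set of those of $u,v$ whose edges are all outgoing arrows. An active route can be cut at any visit to a node of $E$. So, for any conditioning set, we only need routes which visit $E$ just at their endpoints. Fix such a route $\rho$ from $u$ to $v$, active w.r.t. $Z$.

Order the components of $H$ into a chain. Let $C$ be the first one which is neither an isolated node nor a node of $E$. All arrows into $C$ come from $E$. Let $a$ and $b$ be the first and last nodes of $\rho$ in $C$. They divide $\rho$ into an initial part $\alpha$, a *middle part* from $a$ to $b$, and a final part $\beta$.

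Every arrow of the middle part which touches $C$ points out of $C$. Let $F\subseteq C$ be the set of tails of these arrows. Nodes of $F$ have status $0$. If $F=\emptyset$, the middle part is a single section.

**Step 1: rerouting when $F\ne\emptyset$.** In this case each section of $\rho$ in $C$ has a tail end, so it conforms. Consequently:

(∗) A node of $C\setminus F$ which occurs in the middle part at a position other than the first and the last has status $\lambda$.

Also, if $a\notin F$, the first section in $C$ has at least two positions. So $a$ has status $0$ or $\varphi$, according as that section begins with a tail end or a head end. The same holds for $b$.

Each $x\in F$ is an endpoint of a subroute which leaves $C$ along an arrow and first returns against an arrow. Follow this subroute from $x$ to its first head-to-head section, and replace that section by a tip, using Lemma 7.6(c). Call the result the *stem* of $x$. It traverses all its arrows forwards, so it meets $C\cup E$ only in $x$. By Lemma 7.6(d) one can go down the stem, turn within the tip and return to $x$, using only open sections. We call this *visiting* the stem.

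Let $P$ be a path in $C$ from $a$ to $b$. Let $\rho'$ follow $\alpha$, $P$ and $\beta$, visiting the stem of every node of $P\cap F$ on the way. By (∗) and the statuses of $a$ and $b$, its sections in $C$ conform. So $\rho'$ is active unless one of them is head-to-head. That happens only if $P\cap F=\emptyset$, $\alpha$ is $u\to a$, and $\beta$ is $b\leftarrow v$.

In that case we modify $\rho'$. Take a shortest path in $C$ from $P$ to $F$, say from $y$ to $x$. Insert at $y$ a detour which follows this path, visits the stem of $x$, and returns to $y$. Now both sections in $C$ have a tail end, and their inner nodes other than $a,b$ have status $\lambda$ by (∗). One of $a,b$ occupies an inner position only if $a\neq b$ and it equals $y$. Then it has two lines, both used by $\rho$, so (∗) applies to it too. Thus $\rho'$ is active, and it visits just one stem.

**Step 2: $\beta$ begins with an arrow out of $b$.** We show that $b$ is a pivot. The case where $\alpha$ ends with an arrow out of $a$ is symmetric.

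There is an active route whose lines in $C$ form a path from $a$ to $b$. This follows from Step 1 if $F\neq\emptyset$, and from Lemma 7.6(a) if $F=\emptyset$. By criticality, $C$ is this path. We have $b\ne v$, since $v\notin C$. Also $b\neq u$, since otherwise $\beta$ would use all edges of $H$ and $u$ would lie in $E$. The status of $b$ is $0$.

Suppose a route from $u$ to $v$ is active w.r.t. $Zb$. The only possible arrow into $C$ is $u\to a$, and it is traversed at most once. So the sections in $C$ are not head-to-head, and they conform. In particular $b$ carries no tail end. If $a=b$, then $C=\{b\}$ and the route avoids $b$. If $a\ne b$, then $b$ occurs only in the form $y-b-y$, which can be removed by Lemma 7.6(a). We obtain a route avoiding $b$ and active w.r.t. $Z$, contrary to criticality.

From now on each of $\alpha,\beta$ is a single node or a single arrow from $E$ into $C$. In particular $u,v\in C\cup E$.

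**Step 3: $F\neq\emptyset$.** The route $\rho'$ uses all edges. So it visits at least one stem, and every edge at a node outside $C\cup E$ lies on a visited stem. Let $L$ be the last component outside $C\cup E$ which is not an isolated node. No arrow leaves $L$. Hence $L$, with its lines, is the union of the tips of the visited stems which enter it.

If two or more of these stems enter $L$, then two of their tips share a node, because $L$ is connected. Let them be the stems of distinct nodes $y,y'\in P$. By Lemma 7.6(d) we can pass from $y$ to $y'$ down one stem and up the other. The resulting active route omits the lines of $P$ between $y$ and $y'$, contrary to criticality.

So exactly one stem enters $L$. The last node of its tip has one edge, and it is a pivot by Lemma 7.7.

**Step 4: $F=\emptyset$.** Now $H$ consists of $\alpha$, $\beta$ and one open section $\sigma=x_1,\ldots,x_r$. We first show that its edges form a tree.

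- If $\sigma$ is head-to-head and $\gamma\neq\varphi=\lambda$, any spanning tree of $C$ contains an open section from $a$ to $b$.
- Let $\sigma$ be head-to-head and $\gamma=\lambda\ne\varphi$. For $r\le2$ it is a path. For $r\ge3$ its end nodes have status $\varphi$ and its inner nodes have status $\lambda$. If $a=b$, the section $a,x_2,a$ is open. If $a\neq b$, shortening the inner part to a path gives an open path.
- In all other cases $\sigma$ conforms, and Lemma 7.6(a) shortens it to an open path.

By criticality the edges of $H$ form a tree. By Lemma 7.7 we may assume that its only leaves are $u$ and $v$. Then $C$ is a path $P$ from $a$ to $b$.

Suppose $P$ is nonexceptional. Then so is every section from $a$ to $b$ with the same ends. By Lemma 7.6(a), an open one exists iff $P$ conforms. So every node of $P$ other than $u,v$ is a pivot. Such a node exists because $u,v$ are nonadjacent.

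Suppose $P$ is exceptional. If it has a node of status $\gamma$, it is open. If all its nodes have status $\varphi$, no head-to-head section in $C$ is open, since the exceptional ones conform and the others do not. So $P$ has a node of status $\gamma$, and if there is only one, it is a pivot. □

**LEMMA 7.9** *Let $\mathcal I$ be weakly admissible. Suppose that $\langle u,v|Z\rangle\in\mathcal I(G)$ whenever $G$ has no route from $u$ to $v$ active w.r.t. $Z$. Then no other elementary triplet belongs to any $\mathcal I(G)$.*

**Proof:** Suppose that $\langle u,v|Z\rangle\in\mathcal I(H)$ although $H$ has an active route $\rho$ from $u$ to $v$. Among all such cases minimize first the number of edges of $H$, then the length of $\rho$, and then the number of nodes of status $\gamma$. By (C2) the graph $H$ is critical. By (C3) the nodes $u,v$ are nonadjacent. So Lemma 7.8 applies.

Suppose $H$ has a pivot $k$. Then $\langle u,v|Z\triangle k\rangle\in\mathcal I(H)$ by assumption. Weak transitivity gives $\langle u,k|Z\setminus k\rangle$ or $\langle k,v|Z\setminus k\rangle$. By Lemma 7.6(b), each of these triplets has an active route shorter than $\rho$. This contradicts minimality.

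Otherwise $H$ is the path described in Lemma 7.8, and $\rho$ is this path. Let $k$ be the first node of status $\gamma$ among $x_1,\ldots,x_r$, and put $S=Z\setminus k$.

No route from $k$ to $v$ is active w.r.t. $Su$. Indeed, such a route avoids $u$, so its first section runs from a tail end at $k$ to a head end at $x_r$. This section contains another node of status $\gamma$. If $\lambda=\varphi$, the status prescribed for that node is $\varphi\neq\gamma$. If $r=2$, that node is $x_2$ and carries the head end, with the same conclusion. So the section is not open.

Hence $\langle v,k|Su\rangle\in\mathcal I(H)$. Combine this with $\langle v,u|Z\rangle$, by contraction if $k\notin Z$ and by intersection if $k\in Z$. We get $\langle v,uk|S\rangle$, and therefore $\langle u,v|Z\triangle k\rangle$. But $\rho$ is still active w.r.t. $Z\triangle k$, and there is one node fewer of status $\gamma$. This again contradicts minimality. □

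### 7.4 PROOFS OF THE THEOREMS

**Proof of Theorems 3.1 and 4.1:** The condition on the table is necessary by Lemma 7.2. By duality and reversal it suffices to treat normal tables. Each of them occurs, by Lemma 7.5.

Let $\mathcal I$ be any admissible criterion with a normal table. By Lemmas 7.1 and 7.3, a Gaussian distribution inducing $\mathcal I(G)$ comes from $\Theta(G)$. By Lemma 7.4 the assumption of Lemma 7.9 holds. Thus $\langle u,v|Z\rangle\in\mathcal I(G)$ iff no route from $u$ to $v$ is active w.r.t. $Z$. As $\mathcal I(G)$ is Gaussian, the same holds for sets of nodes. In particular the table determines $\mathcal I$. □

**Proof of Theorem 5.1:** Let $\mathcal I$ be weakly admissible and have largest CGs. Consider the nine CGs whose edges are $\{u,w\}$ and $\{v,w\}$. Two of them have the same model iff they have the same value of $\tau$.

Suppose some of them are not equivalent to $u-w-v$. These form one class, which is invariant under exchanging $u$ and $v$. Its largest member is unique, hence invariant too, so it is $u\to w\leftarrow v$ or $u\leftarrow w\to v$. Both its edges are arrows, so it is the only member of the class. Therefore $\tau$ is constant, except possibly at one of the entries $(h,h)$ and $(t,t)$.

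(i) There are six such tables. By Theorem 3.1 they belong exactly to the six listed criteria. Conversely, c-separation has largest CGs by Theorem 2.1. For separation in the underlying graph, the largest member of a class is that underlying graph. Duality and reversal preserve the property.

(ii) Agreement with d-separation gives $\tau(t,h)=0$ and $\tau(h,h)=1$. So $\tau$ is the normal table $(0,0,1)$. Fix a chain for $G$. In the notation of Theorem 2.2, Lemma 7.1 gives $\langle u,v|N_u\setminus uv\rangle\in\mathcal I(G)$ for every $v\in N_u\setminus u$ not adjacent to $u$. Intersection turns these into the triplets of Theorem 2.2. Hence $\mathcal I(G)$ contains the c-separation model of $G$. For this table Definition 4.1 is c-separation, so Lemma 7.9 shows that the two models have the same elementary triplets. Both are semigraphoids, and so they coincide. □
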